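# Exponential Advantages of SignGD from the Shape of the Input Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A large input mean creates one very stiff direction in the loss of a quadratic network. Recent work proves that Muon then outperforms SignGD under exact line search, in one specially constructed system of input coordinates. We ask what happens in other coordinates, keeping the curvature spectrum, the hidden basis, the initialization and the step rule fixed. For a mean of length $\mu$, Muon needs $\Theta(\mu^4)$ steps to reduce the loss by a fixed factor. We give coordinates in which SignGD needs a number of steps independent of $\mu$. When the remaining features are random, we prove a phase transition governed by the distribution of the entries of the mean. For Gaussian entries, SignGD has the same limiting dynamics as gradient descent. For heavier tails it needs $\Theta(\mu^4)$ steps. For lighter tails it needs $4\log\mu/\log(1/\Lambda)+O(1)$ steps, with $\Lambda<1$ explicit, outside a set of $\mu$ of arbitrarily small logarithmic density. The results hold locally on the nonlinear empirical objective.

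## 1 Introduction

### 1.1 Background and Motivation

The paper [1] compares three line-search methods on a quadratic network with non-centered Gaussian inputs: gradient descent (GD), exact-polar Muon, and SignGD. Rotating the inputs has no effect on the losses of the first two. SignGD depends on the coordinates, and Theorem 4.3 of [1] shows that it loses to Muon when the mean and the other active features occupy disjoint sets of coordinates.

This leaves a natural question. *Which property of the coordinates decides whether the mean slows SignGD down?* One might expect the answer to be alignment between the Hessian and the axes. We find that SignGD can be exponentially faster than Muon even when the stiff direction is spread over all coordinates. What matters is the shape of the histogram of its entries.

The mechanism concerns the zigzag of exact line search. Let $t$ be the ratio between the stiff component of the gradient and the norm of the rest. For large $\mu$, GD sends $t$ to $1/t$, so its zigzag is neutrally stable. With random features, SignGD sends $t$ to $\Theta(t)/t$, where $\Theta$ depends on the histogram. If $\Theta$ decreases, the zigzag is unstable. The steps separate into short ones that remove the stiff component and long ones that avoid it.

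**Main results.** Theorem 4.1 gives explicit coordinates, of dimension independent of $\mu$, in which SignGD contracts the loss at a rate independent of $\mu$. Theorem 4.2 proves the phase transition for random features and determines the convergence time in the fast phase up to an additive constant. For entries with density proportional to $\exp(-|x/c|^\kappa)$, the time is of order $\mu^4$ if $\kappa\le2$, and of order $\log\mu$ for most $\mu$ if $\kappa>2$. Haar-random coordinates lie exactly at the transition.

### 1.2 Related Work

The closest result is [1, Theorem 4.3]. We use the model, curvature formulas and concentration estimates of that paper, and its strategy of passing from a reduced quadratic problem to the empirical loss. Balles et al. [3] relate the efficiency of sign descent to $\ell_\infty$-smoothness and axis alignment. Ma et al. [9] prove a lower bound for SignGD using a rotated basis. Paquette et al. [10] compare stochastic sign and spectral methods, including on a Haar eigenbasis. Exact line search for polar updates is studied in [7, 12], and the basis dependence of Adam in [13]. To our knowledge, these works contain neither a logarithmic dependence of SignGD on a delocalized spike nor a transition in the shape of its entries.

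The zigzag of GD goes back to Akaike [2]. It can be avoided by changing the step rule [4], whereas here the step rule stays the same. Our two classes of densities are essentially the sub-Gaussian and super-Gaussian classes of blind equalization [5]. The comparison of $\mathbb E[X\Psi(X)]$ with $\mathbb E\Psi'(X)$ also governs stability in independent component analysis [8]. The Gaussian case rests on Bussgang's identity [6], and Appendix A.4 uses Poincaré's parametrization of an unstable curve [11].

**Organization and notation.** Section 2 recalls the model, Section 3 treats the quadratic dynamics, and Section 4 states the theorems for the empirical loss. Appendix A contains the proofs. We write $|\cdot|$ for the Euclidean norm, split $z\in\mathbb R^r$ as $(z_1,z_\perp)$, and set $\operatorname{sign}0=0$. Constants may depend on fixed model parameters, but never on $\mu$ unless $\mu$ is declared fixed.

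## 2 Model and Population Curvature

### 2.1 Data and Response Model

Fix $r\ge3$, $\gamma>0$, $\rho\in(0,1)$ and $\sigma_1,\dots,\sigma_r>0$. Let $A_0=(u_1,\dots,u_d)$ be orthogonal, with first $r$ columns $U$. The inputs are $N$ independent copies of
$$x=\mu\bar u+\sqrt\gamma\,A_0\operatorname{diag}(1,\rho^{1/2},\dots,\rho^{(d-1)/2})\,\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
where $|\bar u|=1$. Put $\delta=|\bar u-u_1|$. The target is $W_\star=U\operatorname{diag}(\sigma_j)V^\top$. As in [1, Theorem 4.3], $V$ is an orthogonal matrix with entries $\pm r^{-1/2}$. We vary only the input coordinates $A_0$ and their dimension.

### 2.2 Training Objective and Algorithms

The loss is
$$\mathcal L_N(W)=\frac1{2N}\sum_{n=1}^N\big(|W^\top x_n|^2-|W_\star^\top x_n|^2\big)^2.$$
At a point with gradient $G$, the methods $\mathrm G$, $\mathrm M$ and $\mathrm S$ move along $-G$, $-\operatorname{polar}(G)$ and $-\operatorname{sign}(G)$. Each stops at the first positive strict local minimizer on its line.

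### 2.3 Population Curvature

Let $\mathcal H_0$ be the population Hessian at $W_\star$ for $\bar u=u_1$, and put $\iota(z)=U\operatorname{diag}(z)V^\top$. By [1, Proposition 2.1 and (2.9)], $\mathcal H_0[\iota(z)]=\iota(Kz)$, where
$$K=\begin{pmatrix}A&\sqrt A\,b^\top\\ \sqrt A\,b&bb^\top+M\end{pmatrix},\qquad A=4\sigma_1^2(\mu^4+6\mu^2\gamma+3\gamma^2).$$
With $\beta_j=2\gamma\sigma_j\rho^{j-1}$ for $2\le j\le r$, the same formulas give
$$b=\beta+O(A^{-1/2}),\qquad M=M_\infty+O(A^{-1/2}),\qquad M_\infty=2\operatorname{diag}(\beta_j^2).$$
For $Q(z)=z^\top Kz/2$ and $g=Kz$, introduce
$$y=\sqrt A\,z_1+b\cdot z_\perp,\qquad p=Mz_\perp,\qquad t=|g_1|/|g_\perp|.$$
Then
$$2Q=y^2+p\cdot M^{-1}p,\qquad g_1=\sqrt A\,y,\qquad g_\perp=p+yb.\tag{2.1}$$

A family of initial points is a *valley start* if $p\to p_\infty\ne0$ and $t\to\bar t_0\in(0,\infty)$ as $\mu\to\infty$. The *balanced start* of [1] is $z_0=(-a,1,\dots,1)$, with $a$ chosen so that $\sum_jg_j=0$. By (2.1), it is a valley start with
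$$p_\infty=M_\infty\mathbf 1,\qquad \bar t_0=1/|w|>1,\qquad w_j=\beta_j^2\Big/\sum_{i\ge2}\beta_i^2.$$
From this point, for large $\mu$, each Muon step multiplies $Q$ by a constant $q$, and each GD step multiplies it by more than $q$ [1, Proposition 3.2]. Formula (3.3) of [1] gives
$$1-q\sim4\,\mathbf 1^\top M_\infty\mathbf 1/A\asymp\mu^{-4}.\tag{2.2}$$

## 3 A Warm-up: Population Quadratic SignGD Dynamics

### 3.1 Overlapping Blocks

Partition the $d$ coordinates into blocks $B_2,\dots,B_r$ of even sizes $m_j$, and set $h_j=\sqrt{m_j/d}$. Take $u_1=\mathbf 1/\sqrt d$. For $2\le j\le r$, let $u_j$ be supported on $B_j$, with equally many entries $m_j^{-1/2}$ and $-m_j^{-1/2}$. Complete $A_0$ arbitrarily. We require
$$h_j>w_j\ \text{ for all }j,\qquad \sum_je_jh_j\beta_j\ne0\ \text{ for all nonzero }e\in\{-1,0,1\}^{r-1}.\tag{3.1}$$
Since $|w|<1$, these conditions define a nonempty open subset of the unit sphere. Points with rational $h_j^2$ are dense in it, so suitable blocks exist.

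**Proposition 3.1.** *There is $c>0$, independent of the blocks, with the following property. Under (3.1), for all large $\mu$, SignGD on $\frac12\langle Z,\mathcal H_0[Z]\rangle$ from the balanced start has iterates $\iota(z_k)$ satisfying*
$$Q(z_k)\le(1-c)^{\lfloor k/2\rfloor}Q(z_0)\qquad\text{for every }k\ge0.$$

Appendix A.1 proves this by showing that SignGD alternates exactly between $z_1$ and $z_\perp$. We next show that such an alternation can emerge without being built into the coordinates.

### 3.2 Random Features

**Assumption 3.2.** *As $d\to\infty$, the empirical law of the magnitudes of the entries of $\sqrt d\,u_1$ converges weakly to the law of $|X|$, where $\mathbb EX^2=1$. Given $u_1$, the other columns of $A_0$ form a Haar-random basis of $u_1^\perp$. The density $\nu$ of $X$ is even, positive and continuous, and is $C^1$ and nonincreasing on $(0,\infty)$.*

Put $R(x)=-\nu'(x)/(x\nu(x))$ for $x>0$. Call $X$ *light* if $R$ is nondecreasing and nonconstant, and *heavy* if $R$ is nonincreasing and nonconstant. Constant $R$ gives the Gaussian law.

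Let $\Xi=(X,\xi_2,\dots,\xi_r)$ have independent coordinates, with $\xi_j$ standard Gaussian. Appendix A.5 shows that, as $d\to\infty$, SignGD reduces to exact line search on $Q$ along $-D(g)$, where
$$D(g)=\mathbb E\big[\Xi\operatorname{sign}(g\cdot\Xi)\big].\tag{3.2}$$
Set $\Psi(u)=\mathbb E\operatorname{sign}(u+\xi_2)$, so that $\Psi'(u)=\mathbb E[\xi_2\operatorname{sign}(u+\xi_2)]$. Conditioning on $X$ shows that $D(g)$ is a positive multiple of
$$\Big(\frac{g_1}{\Theta(t)},\,g_\perp\Big),\qquad \Theta(t)=\frac{t\,\mathbb E\Psi'(tX)}{\mathbb E[X\Psi(tX)]}.\tag{3.3}$$

**Proposition 3.3.** *The function $\Theta$ extends continuously to $[0,\infty]$, with*
$$\Theta(0)=1,\qquad\Theta(\infty)=\Lambda:=\frac{2\nu(0)}{\mathbb E|X|}.$$
*It is strictly increasing for heavy $X$, constant for Gaussian $X$, and strictly decreasing for light $X$. In the light case, $\Theta(t)=1+O(t^2)$ at zero and $\Theta(t)=\Lambda+O(t^{-2})$ at infinity.*

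See Appendix A.2. The function $n(t)=\Theta(t)/t$ is strictly decreasing, since $\mathbb E\Psi'(tX)$ decreases and $\mathbb E[X\Psi(tX)]$ increases. It has a unique fixed point $t_*$. For light $X$ we have $t_*^2=\Theta(t_*)<1$, so the balanced start satisfies $\bar t_0\ne t_*$.

**Proposition 3.4.** *Fix $\eta\in(0,1)$. Run the iteration (3.2) from a valley start, and let $\tau$ be the first $k$ with $Q(z_k)\le\eta Q(z_0)$. The following hold as $\mu\to\infty$.*

*(a) If $X$ is heavy or Gaussian, then $\tau\asymp\mu^4$.*

*(b) Suppose $X$ is light and $\bar t_0\ne t_*$, and put $\lambda=\log(1/\Lambda)$. Then $\tau\ge4\lambda^{-1}\log\mu-O(1)$. Moreover, there is a countable closed set $\mathcal B\subset\mathbb R/\lambda\mathbb Z$ such that*
$$\tau=\frac{4\log\mu}{\lambda}+O(1)$$
*whenever $2\log\mu\bmod\lambda$ stays outside a fixed neighborhood of $\mathcal B$. The constant may depend on $\eta$ and on the neighborhood.*

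Parts (a) and (b) are proved in Appendices A.3 and A.4. A countable closed subset of the circle has neighborhoods of arbitrarily small measure. The excluded values of $\mu$ can therefore be given arbitrarily small logarithmic density. The leading term in (b) does not depend on $\eta$: the loss stays on a plateau and then falls within a window of bounded length.

## 4 Main Results

We use the initialization condition of [1],
$$0<\|W_0-W_\star\|_{\rm F}\le\varepsilon\min_j\sigma_j,\qquad\left\|\frac{W_0-W_\star}{\|W_0-W_\star\|_{\rm F}}-\frac{\iota(z_0)}{|z_0|}\right\|_{\rm F}\le\varepsilon,\tag{4.1}$$
with $z_0$ the balanced start. Fix $\zeta\in(0,1)$ and put $\varepsilon_N=\sqrt{dr\log^3(dr/\zeta)/N}$.

A statement holds *in the local limit* if, for fixed $\mu$ and along every sequence of instances with $\varepsilon+\varepsilon_N+\delta\to0$, it holds with probability at least $1-\zeta-o(1)$ for all $W_0$ satisfying (4.1). Under Assumption 3.2, the sequence also has $d\to\infty$.

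### 4.1 A rate independent of the mean

**Theorem 4.1.** *There are $c,C>0$ with the following property. For every $T$ there are $d$, $A_0$ and $\mu_0$ such that, for every $\mu\ge\mu_0$, in the local limit,*
$$\frac{\mathcal L_N(W_k^{\rm S})}{\mathcal L_N(W_0)}\le(1-c)^{\lfloor k/2\rfloor},\qquad\frac{\mathcal L_N(W_k^{\rm M})}{\mathcal L_N(W_0)}\ge1-\frac{Ck}{\mu^4},\qquad0\le k\le T.$$

The proof is in Appendix A.6. The coordinates are those of Section 3.1. Their essential difference from those of [1] is that the mean overlaps the other features.

### 4.2 The phase transition

Let $\tau^{\rm A}$ be the first $k$ with $\mathcal L_N(W_k^{\rm A})\le\eta\mathcal L_N(W_0)$.

**Theorem 4.2.** *Suppose Assumption 3.2 holds, and fix $\eta\in(0,1)$. For all large $\mu$, the following hold in the local limit, with constants independent of $\mu$.*

*(a) Muon has $\tau^{\rm M}\asymp\mu^4$.*

*(b) If $X$ is heavy or Gaussian, then $\tau^{\rm S}\asymp\mu^4$. In the Gaussian case, which includes Haar-random $A_0$, we also have $\mathcal L_N(W^{\rm S}_k)/\mathcal L_N(W^{\rm G}_k)\to1$ for every fixed $k$.*

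*(c) If $X$ is light, there is a countable closed set $\mathcal B\subset\mathbb R/\lambda\mathbb Z$ such that*
$$\tau^{\rm S}=\frac{4\log\mu}{\log\big(\mathbb E|X|/(2\nu(0))\big)}+O(1)$$
*for $2\log\mu\bmod\lambda$ outside any fixed neighborhood of $\mathcal B$. The constant and the threshold on $\mu$ may depend on the neighborhood.*

Appendix A.6 also proves this theorem. For $\nu(x)\propto\exp(-|x/c|^\kappa)$, we have $R(x)\propto x^{\kappa-2}$ and
$$\Lambda=\frac{\kappa\,\Gamma(3/\kappa)}{\Gamma(1/\kappa)\Gamma(2/\kappa)}.$$
At $\kappa=2$, part (b) extends Muon's stepwise advantage over SignGD to Haar-random input coordinates. For every $\kappa>2$, part (c) gives SignGD an exponential advantage in the number of steps. The Hessian spectrum is the same in both cases.

## 5 Conclusion

With exact line search, the cost of an input mean to SignGD can be bounded, logarithmic or quartic in its length. For random features, the shape of the mean's entries separates the last two behaviors.

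Like the comparison in [1], these results are local, use a Hadamard hidden basis, and omit momentum. Theorem 4.2 takes $d\to\infty$ at fixed $\mu$ and does not quantify how large $d$ must be.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

On the rows in $B_j$, the entries of $\sqrt{dr}\,\iota(g)$ have the form $\pm g_1\pm g_j/h_j$. The two signs are those of $u_1v_1^\top$ and $u_jv_j^\top$, where $v_j$ are the columns of $V$. Hence
$$\frac{\operatorname{sign}\iota(g)}{\sqrt{dr}}=\begin{cases}\iota(\operatorname{sign}g_1,0),&|g_1|>\max_{j\ge2}|g_j|/h_j,\\ \iota(0,s),\quad s_j=h_j\operatorname{sign}g_j,&g_1=0.\end{cases}\tag{A.1}$$
Initially $|g_j|/|g_1|\to w_j<h_j$, so the first case applies. A step of this kind sets $y=0$ and leaves $p$ unchanged.

The next step is of the second kind, with $g_\perp=p$ and step size
$$\alpha=\frac{s\cdot p}{(b\cdot s)^2+s\cdot Ms}.$$
We have $\min_jw_j\le|s|\le1$ and $s\cdot p\ge|p|\min_jw_j$. Thus $\alpha\asymp|p|$, and $2Q$ falls by $\alpha\,s\cdot p\asymp|p|^2\asymp Q$, with constants independent of the blocks.

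Afterwards $g_\perp=O(|p|)$, while $|g_1|=\sqrt A\,\alpha|b\cdot s|\ge c'\sqrt A\,|p|$ by (3.1). For large $\mu$ the first case applies again, and induction finishes the proof. ∎

### A.2 Proof of Proposition 3.3

Dominated convergence gives $\mathbb E[X\Psi(tX)]/t\to\Psi'(0)$ as $t\to0$, so $\Theta(0)=1$. The limit at infinity follows from
$$t\,\mathbb E\Psi'(tX)=2\int_0^\infty\Psi'(u)\nu(u/t)\,du,$$
$$\mathbb E[X\Psi(tX)]=\mathbb E|X|-\frac2{t^2}\int_0^\infty u\,(1-\Psi(u))\,\nu(u/t)\,du.$$
If $X$ is light, then $R$ is bounded near zero and bounded below by a positive constant near infinity. So $|\nu(x)-\nu(0)|\le Cx^2$ and $\mathbb EX^4<\infty$. The first bound gives the error $O(t^{-2})$ in these formulas. The second gives the error $O(t^2)$ at zero by Taylor expansion of $\Psi$.

Integration by parts yields
$$\Theta(t)=\frac{\int_0^\infty R(x)\,x\Psi(tx)\nu(x)\,dx}{\int_0^\infty x\Psi(tx)\nu(x)\,dx}.$$
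The function $\Psi(u)/(u\Psi'(u))=\int_0^1e^{u^2(1-v^2)/2}\,dv$ is strictly increasing for $u>0$. Taking logarithmic derivatives shows that $\Psi(t_1x)/\Psi(t_2x)$ is strictly increasing in $x$ when $t_1<t_2$. Thus the average of $R$ at $t_1$ is obtained from that at $t_2$ by a strictly increasing reweighting. Chebyshev's association inequality gives the three monotonicity claims. ∎

### A.3 Proof of Proposition 3.4(a)

A superscript $+$ denotes the value after one step.

**Lemma A.1.** *Uniformly for $t$ in a compact subset of $(0,\infty)$ and large $A$, one step reverses the sign of $g_1$ and satisfies*
$$t^+=n(t)\big(1+O(A^{-1})\big),\qquad p^+=p+O(|p|/A),\qquad Q^+/Q=1-O(A^{-1}).$$

*Proof.* Normalize $|g_\perp|=1$, so that $|p|\asymp Q\asymp1$. By (3.3), we may use the direction $v=(\operatorname{sign}g_1,n(t)g_\perp)$. Since $g\cdot v=t+n(t)$ and $v\cdot Kv\sim A$, the step size is $O(1/A)$. This gives the last two claims, and also $g_\perp^+=g_\perp+O(A^{-1/2})$.

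Exact line search gives $g^+\cdot v=0$, that is,
$$g_1^+\operatorname{sign}g_1=-n(t)\,g_\perp\cdot g_\perp^+.$$
The cosine of the angle between $g_\perp$ and $g_\perp^+$ is $1-O(1/A)$, which proves the rest. ∎

If $X$ is heavy or Gaussian, then $n(t)$ decreases and $tn(t)$ is nondecreasing. Hence $\log t\mapsto\log n(t)$ is $1$-Lipschitz. By Lemma A.1, $|\log(t_k/t_*)|$ grows by at most $C/A$ per step while it is below $|\log(\bar t_0/t_*)|+1$. The lemma therefore applies for $cA$ steps, each of which removes a fraction $O(1/A)$ of the loss. This gives $\tau\ge c_\eta A$.

Conversely, $g\cdot D(g)=\mathbb E|g\cdot\Xi|\ge c|g|$, and $|D(g)|\le1$ by Bessel's inequality. The eigenvalues of $K$ lie in $[c,CA]$. So every step removes a fraction at least $c'/A$ of the loss, and $\tau\le C_\eta A$. ∎

### A.4 Proof of Proposition 3.4(b)

We first identify the dynamics once $t$ is small. A step of size $\alpha$ along the negative of (3.3) changes $y$ by $-\alpha J$, where
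$$J=Ay/\Theta(t)+b\cdot g_\perp.$$
With $H=g_\perp\cdot Mg_\perp$, minimizing (2.1) gives
$$\alpha=\frac{yJ+p\cdot g_\perp}{J^2+H},\qquad y^+=\frac{yH-J\,p\cdot g_\perp}{J^2+H},\qquad p^+=p-\alpha Mg_\perp.\tag{A.2}$$
Put $H_\infty=p\cdot M_\infty p$, and define a rational map $\mathcal F(p,J)=(p',J')$ by
$$p'=p-\frac{(p\cdot p)M_\infty p}{J^2+H_\infty},\qquad J'=(1-\Lambda)\,\beta\cdot p'+\Lambda\,\frac{p'\cdot p'}{p\cdot p}\,\frac{J^2+H_\infty}{J}.\tag{A.3}$$
Both the iteration and $\mathcal F$ are homogeneous of degree one. For real $p\ne0$ and $J\ne0$,
$$p\cdot p'=|p|^2J^2/(J^2+H_\infty)>0.\tag{A.4}$$
Thus a real orbit of $\mathcal F$ is defined until $J$ vanishes.

**Lemma A.2.** *Fix $c_1>0$. Suppose $|p|=1$, $|J|\ge c_1$, and $e=t^2+A^{-1/2}$ is sufficiently small. After two steps,*
$$p^{++}=p'+O(e),\qquad J^{++}=J'+O(e|J|),\qquad t^{++}=O(|J|/\sqrt A).$$

*Proof.* By (2.1), $y=O(t/\sqrt A)$ and $g_\perp=p+O(e)$. Also $|J|=O(t\sqrt A+1)$. Hence $yJ$, $J^2/A$ and $|J|/A$ are all $O(e)$. Equation (A.2) gives
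$$p^+=p'+O(e),\qquad y^+=-\frac{J}{J^2+H_\infty}(1+O(e)).\tag{A.5}$$
In particular $|y^+|\asymp1/|J|$ and $g_\perp^+=O(1)$. It follows that $(t^+)^{-2}=O(J^2/A)=O(e)$. Proposition 3.3 then yields
$$J^+=\frac{Ay^+}{\Lambda}(1+O(e)).$$

Apply (A.2) again. The step size is $O(1/A)$, so $p^{++}=p'+O(e)$, and
$$Ay^{++}=-\frac\Lambda{y^+}\big(p^+\cdot g_\perp^++O(e)\big)=-\frac{\Lambda|p'|^2}{y^+}-\Lambda\,\beta\cdot p'+O(e|J|).$$
This is $O(|J|)$, so $g_\perp^{++}=p'+O(e)$. By (A.4), $|p'|$ is bounded below. Hence $t^{++}=O(|J|/\sqrt A)$ and $\Theta(t^{++})=1+O(e)$. Substituting these estimates and (A.5) into the definition of $J^{++}$ proves the claim. ∎

**Lemma A.3.** *Along every real orbit of $\mathcal F$ on which $J$ never vanishes, $p\to0$.*

*Proof.* For $E(p)=p\cdot M_\infty^{-1}p$, expanding (A.3) gives
$$E(p')\le E(p)-\frac{|p|^4}{J^2+H_\infty}.$$
If $E$ had a positive limit, then $|p|$ would be bounded above and below, and $|J|\to\infty$. But then $J'/J\to\Lambda<1$, a contradiction. ∎

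The iterates reach bounded values of $J$ along a single curve, which we now construct. Write $\omega=1/J$. The map $\mathcal F$ is holomorphic in $(p,\omega)$ near $(p_\infty,0)$, with
$$p'=p+O(\omega^2),\qquad\omega'=\Lambda^{-1}\omega\,(1+O(\omega)).$$

**Lemma A.4.** *There are $\theta_0>0$ and a holomorphic curve $\Gamma(\theta)=(p_\infty+O(\theta),\,\theta+O(\theta^2))$ on $|\theta|<\theta_0$, in the coordinates $(p,\omega)$, with the following properties.*

*(i) Measure errors in the coordinates $(p,\log\omega)$. Suppose a sequence starts near $(p_\infty,\Lambda^m\theta)$ and follows $\mathcal F$ approximately for $m$ steps. If the initial error and the step errors have a sufficiently small sum $\mathcal E$, then term $j$ is within $\mathcal E+C|\theta|$ of $(p_\infty,\Lambda^{m-j}\theta)$. The last term is within $2\mathcal E+C\Lambda^m$ of $\Gamma(\theta)$.*

*(ii) Only countably many $\theta\in(0,\theta_0)$ have an orbit $\mathcal F^k(\Gamma(\theta))$ that reaches $J=0$.*

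*Proof.* In the coordinates $(p,\log\omega)$, the map $\mathcal F$ is translation by $(0,\lambda)$ plus a term whose value and first derivatives are $O(|\omega|)$. For small $\theta_0$, induction and summation of a geometric series give the first claim of (i), together with $|\omega_j|\le2\Lambda^{m-j}|\theta|$.

Along such sequences, the product of the local Lipschitz constants is at most $\prod_j(1+C\Lambda^{m-j}|\theta|)\le2$. So the last term is within $2\mathcal E$ of
$$\Gamma_m(\theta)=\mathcal F^m(p_\infty,\Lambda^m\theta).$$
These estimates also hold for complex $\theta$. Applied to the orbit starting at $\mathcal F(p_\infty,\Lambda^{m+1}\theta)$, they show that $\Gamma_{m+1}$ and $\Gamma_m$ differ by $O(\Lambda^m|\theta|)$. Hence $\Gamma_m$ converges uniformly to a holomorphic curve $\Gamma$ of the stated form. This proves (i), and gives $\mathcal F(\Gamma(\Lambda\theta))=\Gamma(\theta)$.

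Near zero, $\mathcal F^k\circ\Gamma$ equals $\Gamma(\Lambda^{-k}\theta)$. None of $J$, $p\cdot p$ and $J^2+H_\infty$ vanishes identically on this germ. Since $\mathcal F$ is rational, induction shows that $\mathcal F^k\circ\Gamma$ is meromorphic on the disc and that its $J$-coordinate has isolated zeros. Taking the union over $k$ proves (ii). ∎

*Proof of Proposition 3.4(b).* By Lemma A.1, we may discard one step and assume $\bar t_0>t_*$. Since the iteration is odd, we may also assume that $g_1<0$ initially.

**The scalar orbit.** Let $\bar t_{k+1}=n(\bar t_k)$. This orbit alternates around $t_*$. Because $\Theta$ decreases,
$$\Big|\log\frac{\bar t_{k+1}}{t_*}\Big|=\Big|\log\frac{\bar t_k}{t_*}\Big|+\Big|\log\frac{\Theta(\bar t_k)}{\Theta(t_*)}\Big|.$$
The orbit thus stays away from $t_*$, and the last term is bounded below. So $\bar t_{2j+1}\to0$ geometrically. By Proposition 3.3,
$$\frac{\bar t_{2j+3}}{\bar t_{2j+1}}=\frac{\Theta(\bar t_{2j+2})}{\Theta(\bar t_{2j+1})}=\Lambda\big(1+O(\bar t_{2j+1}^{\,2})\big).$$
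The errors are summable, and therefore $\bar t_{2j+1}\sim c_0\Lambda^j$ for some $c_0>0$.

**Arrival on the curve.** Fix a small $\theta_1\in(0,\theta_0)$. Choose the integer $m=m(\mu)$ for which
$$\theta_\mu:=\frac{\Lambda^{-m}}{c_0|p_\infty|\sqrt A}\in[\Lambda\theta_1,\theta_1).$$
Then $2m=4\lambda^{-1}\log\mu+O(1)$. Let $(p^{(j)},\omega^{(j)})$ be the actual state at time $2j+1$. For fixed $j_0$, Lemma A.1 gives, as $\mu\to\infty$,
$$p^{(j_0)}\to p_\infty,\qquad\frac{\omega^{(j_0)}}{\Lambda^{m-j_0}\theta_\mu}\to\frac{c_0\Lambda^{j_0}\,\Theta(\bar t_{2j_0+1})}{\bar t_{2j_0+1}}.$$
The last expression tends to $1$ as $j_0\to\infty$.

Now argue by induction on $j_0\le j<m$. The first claim of Lemma A.4(i) gives $J^{(j)}\asymp\Lambda^j\sqrt A$, and the last claim of Lemma A.2 propagates $t_{2j+1}=O(\Lambda^j)$. By Lemma A.2, the next two steps follow $\mathcal F$ with error $O(\Lambda^{2j}+A^{-1/2})$ in $(p,\log\omega)$. These errors sum to $O(\Lambda^{2j_0}+m/\sqrt A)$, which closes the induction for large $j_0$ and $\mu$. Letting $\mu\to\infty$ and then $j_0\to\infty$ gives
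$$(p^{(m)},\omega^{(m)})-\Gamma(\theta_\mu)\to0,\qquad t_{2m+1}=O(A^{-1/2}).\tag{A.6}$$

**The lower bound.** By (A.6) and (2.1), $Q(z_{2m+1})/Q(z_0)=1-O(\theta_1)+o(1)$. Choosing $\theta_1$ small in terms of $\eta$ gives $\tau>2m+1$ for all large $\mu$.

**The upper bound.** Call $\theta\in[\Lambda\theta_1,\theta_1]$ good if the orbit of $\Gamma(\theta)$ reaches $E(p)<\eta E(p_\infty)$ before $J$ vanishes. The good set is relatively open. Its complement is countable by Lemmas A.3 and A.4(ii). Let $\mathcal B$ be the image of this compact complement under
$$\theta\mapsto-\log(2\sigma_1c_0|p_\infty|\theta)\bmod\lambda.$$
This map sends $\theta_\mu$ to $2\log\mu+o(1)$.

Suppose $\tau-2m\to\infty$ along a sequence $\mu\to\infty$ for which $2\log\mu$ avoids a neighborhood of $\mathcal B$. Along a subsequence, $\theta_\mu$ converges to a good $\theta$, whose orbit reaches the target in some number $k$ of steps. By (A.6) and $k$ applications of Lemma A.2, the actual states converge to this finite orbit, with $y\to0$. Thus $\tau\le2m+2k+1$ eventually, a contradiction. ∎

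### A.5 Transfer to the empirical objective

**Lemma A.5.** *Fix $\mu$ and $T$. Let $z_k$ be the reduced iterates from the balanced start in one of the following cases, and suppose $z_k\ne0$ for $k<T$:*

1. *GD;*
2. *Muon, if no coordinate of $Kz_k$ vanishes for $k<T$;*
3. *SignGD in the coordinates of Proposition 3.1, if no entry of $\iota(Kz_k)$ vanishes for $k<T$;*
4. *SignGD under Assumption 3.2, with reduced direction (3.2).*

*Then, in the local limit, the first $T$ empirical steps exist and $\mathcal L_N(W_k)/\mathcal L_N(W_0)\to Q(z_k)/Q(z_0)$ for $k\le T$.*

*Proof.* We use [1, (B.4), (B.12), (B.19) and (B.32)]. They state that, for small $\varepsilon_N$ and with probability at least $1-\zeta$,
$$\|\mathcal H_0\|_{\rm op}\le C,\qquad\|\nabla^2\mathcal L_N(W_\star+Z)-\mathcal H_0\|_{\rm op}\le C(\varepsilon_N+\delta+\|Z\|_{\rm F})\quad(\|Z\|_{\rm F}\le1).$$
Here $C$ depends on $\mu$ but not on $d$ or $A_0$. Put $\varrho=\|W_0-W_\star\|_{\rm F}/|z_0|$ and $F(Z)=\varrho^{-2}\mathcal L_N(W_\star+\varrho Z)$. Since $W_\star$ fits the data exactly, $F(Z)-\frac12\langle Z,\mathcal H_0[Z]\rangle$ and its first two derivatives tend to zero uniformly on bounded sets.

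Write $Z\approx z$ if $Z$ is bounded in Frobenius norm and $\mathcal H_0[Z-\iota(z)]\to0$. We prove by induction that $Z_k:=(W_k-W_\star)/\varrho\approx z_k$, which implies the lemma. The case $k=0$ is (4.1).

If $Z_k\approx z_k$, then $G=\nabla F(Z_k)$ satisfies $\|G-\iota(g)\|_{\rm F}\to0$, where $g=Kz_k$. Suppose that the empirical direction $P$, suitably scaled, satisfies $P\approx v$ for the reduced direction $v$. Then $\alpha\mapsto F(Z_k-\alpha P)$ converges in $C^2$ on bounded intervals to $Q(z_k-\alpha v)$. This limit is a strictly convex parabola with a positive minimizer. The empirical step therefore exists and converges, and $Z_{k+1}\approx z_{k+1}$.

It remains to check $P\approx v$. Case 1 is immediate. Case 2 follows from the dimension-free perturbation bound [1, (B.24)],
$$\|\operatorname{polar}G-\operatorname{polar}\iota(g)\|_{\rm F}\le\frac{2\|G-\iota(g)\|_{\rm F}}{\min_j|g_j|}.$$
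In case 3 the signs eventually agree.

In case 4, flip the input coordinates by independent random signs, which does not affect the losses. Generate $u_2,u_3,\dots$ by Gram–Schmidt from independent $\mathcal N(0,I_d/d)$ vectors. This changes each fixed vector by $o(1)$ in norm. So, for every fixed $L$, the empirical law of the rows of $\sqrt d\,(u_1,\dots,u_L)$ converges in probability, with second moments, to the law of $(X,\xi_2,\dots,\xi_L)$. By a diagonal argument, we may work on events of probability $1-o(1)$ on which all these limits hold.

For any $\chi>0$, the number of entries at which $G$ and $\iota(g)$ differ in sign is at most
$$\#\big\{(a,i):|\iota(g)_{ai}|\le\chi/\sqrt d\big\}+d\,\|G-\iota(g)\|_{\rm F}^2/\chi^2.$$
Since $g\cdot\Xi$ has no atom, this shows that only $o(d)$ signs differ. Put $P=\operatorname{sign}(G)/\sqrt{dr}$. The convergence of the rows and the identity $|V_{ij}|=r^{-1/2}$ give, for each fixed $l$ and each column $i$,
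$$(u_l^\top P)_i\to\begin{cases}V_{il}D_l(g),&l\le r,\\0,&l>r.\end{cases}$$
Thus $Y=P-\iota(D(g))$ is bounded and $Y^\top u_l\to0$ for every fixed $l$. For the aligned input, Cauchy–Schwarz and the Gaussian fourth-moment bound give
$$\langle Y,\mathcal H_0[Y]\rangle=4\mathbb E(x^\top YW_\star^\top x)^2\le C\,\mathbb E|Y^\top x|^2\le C'\sum_l\rho^{l-1}|Y^\top u_l|^2\to0.$$
Since $\mathcal H_0$ is bounded and positive semidefinite, $P\approx D(g)$. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

The reduced Muon gradients have no zero coordinates [1, Appendix B.3]. Both statements about Muon therefore follow from (2.2) and Lemma A.5.

For Theorem 4.1, we choose blocks that satisfy case 3 of the lemma. By (A.1), it suffices that no coordinate of $p$ vanishes during the first $T$ steps. At $\mu=\infty$, the steps of the second kind act by
$$p\mapsto p-\frac{(s\cdot p)M_\infty s}{(\beta\cdot s)^2+s\cdot M_\infty s},\qquad s_j=\pm h_j,$$
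starting from $M_\infty\mathbf 1$. For each of the finitely many sign histories of length at most $T$, the coordinate $p_j$ is a rational function of $h$, homogeneous of degree zero. It is not identically zero, because it equals $2\beta_j^2$ when $h$ is supported on a single index $i\ne j$. We can therefore choose block sizes that satisfy (3.1) and avoid all these zeros. By continuity, the coordinates remain nonzero for all large $\mu$. Proposition 3.1 and Lemma A.5 now prove the theorem, after decreasing $c$.

For Theorem 4.2, Lemma A.5 places $\tau^{\rm S}$ between the reduced hitting times for the thresholds $(1+\eta)/2$ and $\eta/2$. Proposition 3.4 gives the estimates in (b) and (c), with $\mathcal B$ the exceptional set for $\eta/2$. Finally, $\Theta\equiv1$ for Gaussian $X$, so (3.3) is the GD direction. Applying Lemma A.5 to both methods gives the remaining claim in (b). ∎
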